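\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ece}{\textsf{ECE}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\regret}{\mathrm{Regret}}

\title{A Short Proof of the Regret Bound for\\
Online Model Selection in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Explore-Commit-Eliminate algorithm of Lee, Pacchiano, Muthukumar, Kong and
Brunskill chooses online among $L$ reinforcement learning algorithms, each with
an advertised regret bound that may be false. Their main theorem bounds its
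regret over $T$ episodes of length $H$ by
$\widetilde O(HLT^{2/3}+R_*\,i_*^{1/3}L^{1/2}T^{2/3})$, where $i_*$ is the first
well-specified algorithm and $R_*$ is its regret coefficient. We give a short,
self-contained proof for the same algorithm under the same assumptions. A single
application of Markov's inequality shows both that a surviving algorithm has
been played often and that its average return is accurate. The argument needs
neither Freedman's inequality nor the Azuma--Hoeffding inequality, and it does
not separate the periods before and after $i_*$ is reached. It also removes the
factor $i_*^{1/3}$ from the bound.
\end{abstract}

\section{INTRODUCTION}

Regret bounds for reinforcement learning (RL) with function approximation grow
with the complexity of the model class, and they can fail when the class is too
small. One would like to pay only for the simplest adequate class without
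knowing which it is. \citet{lee} achieve this with a meta-algorithm called
Explore-Commit-Eliminate (\ece{}). It mostly runs the simplest algorithm not yet
rejected, occasionally samples the more complex ones, and moves up when one of
them earns clearly more.

The algorithm takes a few lines to state, but its analysis takes several pages.
The original proof first bounds from both sides the number of times each
algorithm is played. It does so with a Freedman inequality and a union bound
over the times at which that algorithm might become the candidate. A separate
Azuma--Hoeffding argument controls the returns. The regret is then bounded in
three phases.

\paragraph{Our contributions}
We replace both concentration arguments by one inequality,
\begin{equation}\label{eq:idea}
|\text{total noise in the returns}|\ \le\
\varepsilon\cdot(\text{number of plays}-m),
\end{equation}
which we prove from scratch. Its left side is nonnegative, so there have been at
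least $m$ plays. Dividing by the number of plays shows that the average noise is
at most $\varepsilon$. The same $m$ and $\varepsilon$ serve the candidate and
every algorithm above it, so the switching times play no role. One estimate then
bounds the regret of any candidate that passes the test, well-specified or not.
Summing this estimate gives the main theorem of \citet{lee}, with a better
dependence on the number of algorithms (Section~\ref{sec:result}). It also gives
their instance-dependent bound for the same exploration schedule
(Section~\ref{sec:id}).

\section{RELATED WORK}

\paragraph{Online Model Selection}
The closest work is \citet{lee}, which contains the only earlier proof of the
\ece{} bound that we know. The algorithm and the theorem are theirs. We also
keep their plan: show that $i_*$ is never rejected, compare each candidate with
$i_*$ at its last successful test, and sum using concavity. We assume none of
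their lemmas.

Other meta-algorithms have guarantees of the same kind. They use adversarial
masters \citep{corral,smooth}, decaying uniform exploration \citep{bibaut},
upper confidence bounds \citep{ucb}, regret balancing \citep{rbbe,dynamic}, or
random sampling with restarts \citep{wei}. Later work dispenses with the
advertised bounds \citep{datadriven,afshar}. These results do not bound the
regret of \ece{}. Among them, the analysis of \citet{rbbe} is nearest to ours,
since it too evaluates each algorithm at its last successful test. It combines a
concentration lemma, a balancing lemma and a bound on ratios of play counts, and
it reaches a different trade-off, of order $R_*^2\sqrt T$.

\paragraph{Exponential Supermartingales}
The method behind \eqref{eq:idea} is the classical exponential moment argument
\citep{hoeffding,freedman}. The idea of bounding a ratio of random sums through
an exponential moment of its denominator appears in \citet{delapena} and
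\citet[Theorem~4.2]{bercu}. Lemma~\ref{lem:noise} is an elementary instance of
that idea. Our observation is that, in the form \eqref{eq:idea}, it supplies all
the concentration that the test in \ece{} requires.

\section{SETTING}

A learner interacts with a fixed episodic Markov decision process for $T\ge2$
episodes. Each episode has $H$ steps with rewards in $[0,1]$ and starts from a
fixed initial distribution. Let $V^\pi\in[0,H]$ be the expected return of a
policy $\pi$, and let $V^*=\sup_\pi V^\pi$. In episode $t$ the learner runs a
policy $\pi_t$ and receives a return $g_t\in[0,H]$. Given everything that
precedes the rollout, $g_t$ has mean $V^{\pi_t}$. The regret is
\[
\regret_T=\sum_{t=1}^T\big(V^*-V^{\pi_t}\big).
\]

There are $L$ base algorithms $\A_1,\dots,\A_L$, whose model classes have
complexities $d_1,\dots,d_L$. Given a failure probability $\delta'\in(0,1/e)$,
put
\[
\delta=\frac{\delta'}{10LT^2\log_2T},\qquad \ell=\log(1/\delta)\ge1 .
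\]
Each $\A_i$ has a known coefficient $R_i=\mathcal R_i(d_i,H,\log(T/\delta))$,
with $\mathcal R_i$ polynomial in its arguments, and
$0\le R_1\le\dots\le R_L$.

\begin{definition}\label{def:compatible}
$\A_i$ is \emph{compatible} if its model class realizes the environment and,
when it is run alone, with probability at least $1-\delta$ its regret after $n$
episodes is at most $R_i\sqrt n$ for every $n\le T$.
\end{definition}

We will use only the regret bound in this definition.

\paragraph{Problem Statement}
At least one base algorithm is assumed compatible. Let $i_*$ be the smallest
such index, which is unknown, and write $R_*=R_{i_*}$. The aim is a regret bound
that is linear in $R_*$ and does not involve the larger coefficients.

\section{MODEL SELECTION APPROACH}

We recall \ece{} with the exploration exponent $\kappa=1/3$ used in the main
theorem of \citet{lee}. It has two absolute constants, which they require to be
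sufficiently large. Any $C_{\min}\ge125$ and $C_\W\ge18$ will do.

\subsection{Algorithm}

The candidate in episode $t$ is denoted $\hat\imath_t$, and $\hat\imath_1=1$.
The burn-in time is $\tau=C_{\min}L^3\ell^{3/2}$. Episode $t$ has three steps.
\begin{enumerate}
\item Draw an independent coin $U_t\sim\mathrm{Bernoulli}(t^{-1/3})$. If $U_t=1$
and $\hat\imath_t<L$, choose an index uniformly from
$\{\hat\imath_t+1,\dots,L\}$. Otherwise choose $\hat\imath_t$.
\item Run the policy $\pi_t$ proposed by the chosen algorithm, and update only
that algorithm.
\item If $t\ge\tau$, apply the test below. Set
$\hat\imath_{t+1}=\hat\imath_t+1$ after a rejection, and
$\hat\imath_{t+1}=\hat\imath_t$ in all other cases.
\end{enumerate}
We call $j$ \emph{alive} in episode $t$ if $j\ge\hat\imath_t$.

\subsection{Statistical test on excess gap}

Let $\T_t^j$ be the set of episodes $s\le t$ in which $\A_j$ was chosen. Its
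number of plays, average return and regret are
\[
N_t^j=|\T_t^j|,\qquad
\bar g_t^{\,j}=\frac1{N_t^j}\sum_{s\in\T_t^j}g_s,\qquad
D_t^j=\sum_{s\in\T_t^j}\big(V^*-V^{\pi_s}\big)\ge0 .
\]
An empty average may be given any value. The test statistic and the threshold
are
\[
\G_t(i,j)=N_t^i\big(\bar g_t^{\,j}-\bar g_t^{\,i}\big),\qquad
\W_i(n)=C_\W\Big(R_i\sqrt n+H\sqrt{L\ell}\;n^{2/3}+H\sqrt{\ell n}\Big).
\]
At a time $t\ge\tau$, the candidate $i=\hat\imath_t$ is \emph{rejected} if
$\G_t(i,j)>\W_i(N_t^i)$ for some $j>i$. Otherwise it \emph{passes}. In
particular, candidate $L$ always passes and is run until the end.

\section{MAIN RESULT}\label{sec:result}

The first lemma says that the test keeps $i_*$, and that a candidate which
passes has had small regret so far.

\begin{lemma}\label{lem:test}
With probability at least $1-(2LT+1)\delta$, both of the following hold.
\begin{enumerate}
\item[(a)] The index $i_*$ is never rejected.
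\item[(b)] Whenever a candidate $i$ passes at time $t$,
\[
D_t^i\le 3R_*\sqrt L\;N_t^i\,t^{-1/3}+2\,\W_{i_*}(N_t^i).
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
With probability at least $1-\delta'$, the regret of \ece{} satisfies
\begin{equation}\label{eq:main}
\regret_T\le 5C_\W\Big(R_*L^{1/2}+H\ell^{1/2}L^{5/6}\Big)T^{2/3}
+H\min\{T,2\tau\}.
\end{equation}
In particular,
\begin{equation}\label{eq:clean}
\regret_T=O\Big(HL\,\ell^{1/2}\,T^{2/3}+R_*L^{1/2}\,T^{2/3}\Big).
\end{equation}
\end{theorem}

We have $\ell\le\log(T/\delta)\le4\log(LT/\delta')$ and $i_*\ge1$. Hence
\eqref{eq:clean} implies the bound in Theorem~1 of \citet{lee},
\[
\widetilde O\Big(HLT^{2/3}+
\mathcal R_{i_*}\big(d_{i_*},H,\log(LT/\delta')\big)\,
i_*^{1/3}L^{1/2}T^{2/3}\Big).
\]
The $O$ in \eqref{eq:clean} hides only an absolute constant.
Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
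\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{\citet{lee}} & \textbf{This proof}\\ \hline\hline
Noise in returns & Azuma--Hoeffding & Lemma~\ref{lem:noise}, by Markov's inequality\\ \hline
Lower bounds on plays & Freedman & the sign of the same inequality\\ \hline
Cost of exploration & Freedman, for each algorithm & one sum of independent coins\\ \hline
Switching times & union bound over their values & not used\\ \hline
Before and after reaching $i_*$ & separate analyses & one estimate\\ \hline
Coefficient of $R_*T^{2/3}$ & $i_*^{1/3}L^{1/2}$ & $L^{1/2}$\\ \hline
\end{tabular}
\caption{Two analyses of the same algorithm.}\label{tab:compare}
\end{table}

\subsection{Proofs}\label{sec:proofs}

We begin with the precise form of \eqref{eq:idea}. Put
\[
m_t=\frac{t^{2/3}}{9L},\qquad
\varepsilon_t=3H\sqrt{\ell/m_t}=9H\sqrt{L\ell}\;t^{-1/3}.
\]

\begin{lemma}\label{lem:noise}
With probability at least $1-2LT\delta$, for every episode $t\ge\tau$ and every
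$j$ alive in it,
\begin{equation}\label{eq:noise}
\Big|\sum_{s\in\T_t^j}\big(g_s-V^{\pi_s}\big)\Big|
\le\varepsilon_t\,\big(N_t^j-m_t\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$, a time $t\ge\tau$, and one of the two values
$\lambda=\pm\sqrt{\ell/m_t}$. Let $p=t^{-1/3}/L$. Since
$t\ge125L^3\ell^{3/2}$, we have $\lambda^2\le1/2$ and $p\le1/5$.

Suppose $j$ is alive in an episode $s$ with $2\le s\le t$. Given the earlier
episodes, it is then chosen with probability at least $p$. Indeed, the
probability is at least $s^{-1/3}/L$ if $j>\hat\imath_s$, and at least
$1-2^{-1/3}>1/5$ if $j=\hat\imath_s$.

Let $\xi_s=(g_s-V^{\pi_s})/H\in[-1,1]$. We use $e^x\le1+x+x^2$ on $[-1,1]$ and
$e^{-2x}\le1-x$ on $[0,1/2]$. Given everything that precedes rollout $s$, the
variable $\xi_s$ is centered, so $e^{\lambda\xi_s-3\lambda^2}$ has mean at most
\[
(1+\lambda^2)e^{-3\lambda^2}\le e^{-2\lambda^2}\le1-\lambda^2 .
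\]
Now consider
\[
M_s=\mathbf 1\{j\ge\hat\imath_s\}\prod_{r\in\T_s^j}e^{\lambda\xi_r-3\lambda^2}.
\]
The indicator is nonincreasing in $s$ and is determined before episode $s$. The
two observations above therefore give $\E M_1\le1$ and
$\E M_s\le(1-p\lambda^2)\,\E M_{s-1}$ for $2\le s\le t$. As $tp\lambda^2=9\ell$,
\[
\E M_t\le e^{-(t-1)p\lambda^2}\le e^{-4\ell}.
\]
By Markov's inequality, $M_t\le e^{-3\ell}=e^{-3\lambda^2m_t}$ except with
probability at most $e^{-\ell}=\delta$. If $j$ is alive in episode $t$, taking
logarithms yields
\[
\lambda\sum_{s\in\T_t^j}\xi_s\le3\lambda^2\big(N_t^j-m_t\big).
\]
Multiply by $H/|\lambda|$ and take a union bound over $j$, $t$ and the sign of
$\lambda$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:test}}

The algorithm $\A_{i_*}$ sees only its own episodes, and each of them is a fresh
rollout. They therefore form an initial segment of a stand-alone run of
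$\A_{i_*}$. Definition~\ref{def:compatible} covers all initial segments at once,
so with probability at least $1-\delta$,
\begin{equation}\label{eq:compatible}
D_t^{i_*}\le R_*\sqrt{N_t^{i_*}}\qquad\text{for all }t\le T.
\end{equation}
Assume \eqref{eq:noise} and \eqref{eq:compatible}. Fix $t\ge\tau$, and write
$i=\hat\imath_t$ and $n=N_t^i\le t$. For every alive $j$, including $j=i$,
inequality \eqref{eq:noise} gives
\[
N_t^j\ge m_t>0\qquad\text{and}\qquad
\Big|\bar g_t^{\,j}-\Big(V^*-\frac{D_t^j}{N_t^j}\Big)\Big|\le\varepsilon_t .
\]
Subtract the estimates for $j$ and $i$ and multiply by $n$. Since
$2n\varepsilon_t\le18H\sqrt{L\ell}\,n^{2/3}$, we obtain
\begin{equation}\label{eq:gap}
\Big|\G_t(i,j)-D_t^i+n\,\frac{D_t^j}{N_t^j}\Big|
\le2n\varepsilon_t\le\W_i(n)-R_i\sqrt n .
\end{equation}

(a) If $i=i_*$, then $D_t^i\le R_i\sqrt n$ by \eqref{eq:compatible}. As
$D_t^j\ge0$, \eqref{eq:gap} gives $\G_t(i,j)\le\W_i(n)$ for all $j>i$, so $i_*$
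passes.

(b) The candidate rises one step at a time, so (a) shows that $i\le i_*$. If $i$
passes, then $\G_t(i,i_*)\le\W_i(n)$. This includes the case $i=i_*$, where the
left side is zero. Taking $j=i_*$ in \eqref{eq:gap}, and using
\eqref{eq:compatible} and $R_i\le R_*$, we get
\[
D_t^i\le n\,\frac{D_t^{i_*}}{N_t^{i_*}}+2\,\W_i(n)
\le\frac{nR_*}{\sqrt{m_t}}+2\,\W_{i_*}(n).
\]
This is the claim, because $1/\sqrt{m_t}=3\sqrt L\,t^{-1/3}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

Since $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$, the exploration coins satisfy
\[
\E\,e^{\sum_tU_t}\le\prod_{t\le T}\big(1+2t^{-1/3}\big)\le e^{3T^{2/3}}.
\]
By Markov's inequality, $\sum_tU_t\le3T^{2/3}+\ell$ except with probability at
most $\delta$. Assume this bound and the conclusions of Lemma~\ref{lem:test}.
The total failure probability is at most $(2LT+2)\delta\le\delta'$.

For each $i$ that ever passes, let $t_i$ be the last time it does so, and let
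$n_i=N_{t_i}^i$. The sets $\T_{t_i}^i$ are disjoint. Call their elements
\emph{covered}. Every $s\in\T_{t_i}^i$ has $t_i^{-1/3}\le s^{-1/3}$. Also,
$\W_{i_*}$ is increasing and concave, and it vanishes at $0$. By
Lemma~\ref{lem:test}(b), the regret of the covered episodes is
\begin{align*}
\sum_iD_{t_i}^i
&\le3R_*\sqrt L\sum_in_it_i^{-1/3}+2\sum_i\W_{i_*}(n_i)\\
&\le3R_*\sqrt L\sum_{s\le T}s^{-1/3}+2L\,\W_{i_*}(T/L)\\
&\le\Big(\big(\tfrac92+2C_\W\big)R_*L^{1/2}+4C_\W H\ell^{1/2}L^{5/6}\Big)T^{2/3}.
\end{align*}

If $s\ge\tau$, $U_s=0$ and no rejection occurs at time $s$, then the candidate
both plays and passes in episode $s$, so $s$ is covered. There are fewer than
$L$ rejections, and $L+\ell\le\tau$. Hence the number of uncovered episodes is
at most
\begin{equation}\label{eq:uncovered}
\min\big\{T,\ \tau+3T^{2/3}+\ell+L\big\}\le3T^{2/3}+\min\{T,2\tau\}.
\end{equation}
Each of them costs at most $H$, which proves \eqref{eq:main}. Finally,
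\eqref{eq:clean} follows from
$\min\{T,2\tau\}\le(2\tau)^{1/3}T^{2/3}=(2C_{\min})^{1/3}L\,\ell^{1/2}T^{2/3}$.
\qed

\subsection{Applications}

The applications in \citet{lee} come from substituting a value for $R_*$, so
they all inherit the sharper bound. For example, take linear Markov decision
processes with nested features, and use the anytime version of LSVI-UCB
\citep{jin} as the base algorithm. Then
$R_*=\widetilde O(d_{i_*}^{3/2}H^2)$, and \eqref{eq:main} gives
\[
\regret_T=\widetilde O\Big(\big(d_{i_*}^{3/2}H^2L^{1/2}+HL^{5/6}\big)T^{2/3}
+HL^3\Big).
\]
The term involving the dimension carries $L^{1/2}$ in place of their $L^{5/6}$.

\section{INSTANCE-DEPENDENT BOUNDS}\label{sec:id}

Suppose now that each $\A_i$ plays policies from a class $\Pi_i$ with best value
$V_i^*$. Redefine $i_*$ as the smallest index maximizing $V_i^*$, and put
$R_*=R_{i_*}$ and $\Delta_i=V_{i_*}^*-V_i^*$. Regret is now measured against
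$V_{i_*}^*$, and we assume that $\A_{i_*}$ satisfies the regret bound of
Definition~\ref{def:compatible} for this benchmark.

\begin{corollary}
Let $K=4C_\W\sqrt L\,(R_*+H\sqrt\ell)$. With probability at least $1-\delta'$,
\[
\regret_T\le3HT^{2/3}+H\min\{T,2\tau\}+R_*\sqrt T
+K^3\sum_{i<i_*}\Delta_i^{-2}.
\]
\end{corollary}

\begin{proof}
Apart from \eqref{eq:compatible}, Section~\ref{sec:proofs} uses only one
property of $V^*$, namely $V^{\pi_t}\le V^*\le H$. It therefore applies with
$V_{i_*}^*$ in place of $V^*$. If $i<i_*$ ever passes, then
Lemma~\ref{lem:test}(b) and $n_i\le t_i$ give
\[
\Delta_in_i\le D_{t_i}^i\le Kn_i^{2/3}.
\]
Thus $n_i\le(K/\Delta_i)^3$ and $D_{t_i}^i\le K^3\Delta_i^{-2}$. The episodes of
$\A_{i_*}$ cost at most $R_*\sqrt T$ by \eqref{eq:compatible}, and
\eqref{eq:uncovered} counts the uncovered episodes.
\end{proof}

This is the bound that \citet{lee} obtain for $\kappa=1/3$ in the proof of their
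Theorem~2. That theorem also covers $\kappa=1/2$, which we do not treat.

\section{CONCLUSION}

The regret bound for \ece{} rests on one property of its sampling rule: an
algorithm alive at time $t\ge\tau$ has had a chance of at least $t^{-1/3}/L$ in
each of episodes $2,\dots,t$. One exponential moment turns this into control of
both its sample size and its average return, and the test turns that control
into a regret bound. Lemma~\ref{lem:noise} does not depend on how rejections are
decided, so it can be reused with other tests under the same exploration
schedule.

\end{document}
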